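\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\IH}{\mathbb{H}}
\newcommand{\ID}{\mathbb{D}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\overset{d}{\to}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
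\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the functional central limit theorem for nonsmooth functions under functional dependence\par}
\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the functional central limit theorem of Phandoidaen and Richter for locally stationary processes and nonsmooth function classes. The printed statement omits three conditions on which the original proof relies. We show by examples that it is false without any one of them, and we prove it with them. Tightness follows from one elementary exponential inequality and one chain of decreasing upper brackets. The argument removes the logarithmic factor from the entropy integral and weakens the submultiplicativity condition on the dependence coefficients.
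\end{abstract}

\section{Introduction}

Bracketing is a standard route to uniform limit theorems for discontinuous functions. Phandoidaen and Richter \cite[Theorem 2.3]{PR} stated such a theorem for locally stationary time series whose dependence is described by the functional dependence measure of Wu \cite{Wu05}. Their proof builds on their theory for H\"older classes \cite{PRsmooth}. This paper gives a much shorter proof which uses no result of either article. Statements and numbering of \cite{PR} are those of the arXiv version of August 2021.

For independent observations, the bracketing central limit theorem is due to Ossiander \cite{Oss}. It is usually proved by adaptive truncation, see \cite{Pollard}. There are extensions to mixing sequences \cite{DMR,DL} and to martingales \cite{Nish,DL}, and in the latter case the brackets are measured by conditional second moments. Wu \cite{Wu04} treats causal processes by splitting the empirical process into a martingale and a smooth sum of conditional means. This splitting also underlies \cite{PR} and the present paper. Later work on nonstationary data includes \cite{PN,HR}. We know of no other proof of the theorem of \cite{PR}.

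Let $\eps_i$, $i\in\Z$, be i.i.d.\ random vectors and $\sA_i=\sigma(\eps_i,\eps_{i-1},\dots)$. We observe $\R^d$-valued variables
\[
 X_i=J_{i,n}(\eps_i,\eps_{i-1},\dots),\qquad Z_i=(X_i,X_{i-1},\dots),\qquad -\infty<i\le n,
\]
with measurable $J_{i,n}$. If $W$ is a function of the innovations, $W^{*(t)}$ denotes its value after $\eps_t$ is replaced by an independent copy $\eps_t^*$. The functional dependence measure is
\[
 \delta^X_\nu(k)=\sup_{n,i,j}\|X_{ij}-X_{ij}^{*(i-k)}\|_\nu,\qquad \|W\|_\nu=(\E|W|^\nu)^{1/\nu}.
\]
For a class $\sF$ of measurable real functions on $(\R^d)^{\N_0}\times[0,1]$, we study
\[
 \G_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big\{f(Z_i,\tfrac in)-\E f(Z_i,\tfrac in)\big\},\qquad f\in\sF .
\]

The paper does three things.
\begin{itemize}
\item It shows that \cite[Theorem 2.3]{PR} cannot be proved exactly as printed. The original proof uses three conditions which are missing from the statement (Assumption \ref{ass_implicit}). None of them can be deleted, even for i.i.d.\ observations (Proposition \ref{prop_counter}).
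\item It proves the theorem with these conditions restored and otherwise in full generality (Theorem \ref{thm_main}). The only results quoted are the martingale central limit theorem and the usual criterion for weak convergence in $\ell^\infty(\sF)$.
\item It weakens the entropy condition and the condition on the dependence coefficients.
\end{itemize}

Section \ref{sec_main} contains the theorem and a comparison with the original proof. Section \ref{sec_clt} treats the finite-dimensional distributions and Section \ref{sec_max} tightness. Section \ref{sec_concl} concludes. Complete proofs are in Section \ref{sec_app}.

We use the following notation. An \emph{array} is a vector $y=(y_1,\dots,y_n)$ of real random variables. A function $f$ is identified with the array $(f(Z_i,i/n))_i$. Operations on arrays and inequalities between them are entrywise. We put
\begin{gather*}
 S_n(y)=\frac1{\sqrt n}\sum_{i=1}^ny_i,\qquad \G_n(y)=S_n(y)-\E S_n(y),\\
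 (\mu y)_i=\E[y_i\mid Z_{i-1}],\qquad \|y\|_{\nu,n}=\Big(\frac1n\sum_{i=1}^n\E|y_i|^\nu\Big)^{1/\nu}.
\end{gather*}
A bracket $[f^-,f^+]$ consists of the functions lying pointwise between the measurable functions $f^-$ and $f^+$. The entropy $\IH(x,\sF,\|\cdot\|)$ is the logarithm of the least number of brackets with $\|f^+-f^-\|\le x$ which cover $\sF$. Outer expectation and outer probability are written $\E^*$ and $\IP^*$.

\section{The functional central limit theorem and its assumptions}\label{sec_main}

As in \cite{PR}, each member of $\sF$ has the form
\[
 f(z,u)=D_{f,n}(u)\,\bar f(z,u),
\]
where only the deterministic weight $D_{f,n}$ depends on $n$. We fix numbers $D_i=D_{i,n}\ge\sup_{f\in\sF}|D_{f,n}(i/n)|$. Given a summable sequence $L_j\ge0$, an exponent $s\in(0,1]$ and a function $R\ge0$, let
\[
 |z|_{L,s}^s=\sum_{j\ge0}L_j|z_j|_\infty^s,\qquad \rho_u(z,z')=|z-z'|_{L,s}^s\,[R(z,u)+R(z',u)].
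\]

\begin{defi}
An array $w$ is \emph{$c$-regular} if $w_i=g_i(Z_{i-1})$ with $|g_i(z)-g_i(z')|\le cD_i\,\rho_{i/n}(z,z')$ for all $i,z,z'$.
\end{defi}

Finite maxima and minima of $c$-regular arrays are $c$-regular. A $c'$-Lipschitz function of a $c$-regular array is $cc'$-regular.

\begin{assum}[Compatibility]\label{ass_comp}
For all $f\in\sF$, $1\le i\le n$ and $u\in[0,1]$, the function $g(z)=\E[\bar f(Z_i,u)\mid Z_{i-1}=z]$ satisfies $|g(z)-g(z')|\le\rho_u(z,z')$. For some $p\in(1,\infty]$, $\nu=2sp/(p-1)$, constants $C_R,C_X$ and a summable sequence $\Delta(k)$, $k\ge1$,
\[
 \sup_{n,i,u}\|R(Z_{i-1},u)\|_{2p}\le C_R,\quad \sup_{n,i,j}\|X_{ij}\|_\nu\le C_X,\quad
 2dC_R\sum_{j=0}^{k-1}L_j\,\delta_\nu^X(k-j-1)^s\le\Delta(k).
\]
\end{assum}

In particular, $\mu f$ is $1$-regular for $f\in\sF$. In \cite[Assumption 2.2]{PR} the same bound is also required of $\E[\bar f(Z_i,u)^2\mid Z_{i-1}=z]^{1/2}$, together with bounds at $z=0$. We do not need these. For $\ID_n^2\ge\sup_f n^{-1}\sum_iD_{f,n}(i/n)^2$, the distance of \cite{PR} is
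\[
 V_n(f)=\bar V(\|f\|_{2,n}),\qquad \bar V(\delta)=\delta+\sum_{k\ge1}\min\{\delta,\ID_n\Delta(k)\}.
\]

\begin{assum}[Conditions used in the original proof]\label{ass_implicit}\leavevmode
\begin{enumerate}
\item[(a)] $\inf_n\ID_n>0$, $\sup_nn^{-1}\sum_iD_i^2<\infty$ and $\max_iD_i=o(\sqrt n)$.
\item[(b)] The brackets counted in $\IH(\cdot,\sF,V_n)$ are compatible, that is, $(\mu[(f^+-f^-)^2])^{1/2}$ is $1$-regular.
\item[(c)] For each $\eta>0$ there is a finite partition of $\sF$, independent of $n$, whose cells have $V_n$-diameter at most $\eta$ for all large $n$.
\end{enumerate}
\end{assum}

These conditions enter \cite{PR} as follows. Condition (a) is implied by the hypotheses of Corollary 4.6 there, from which Theorem 2.3 is deduced. As for (b), the proof of Theorem 4.4 there applies Lemma 6.5, which requires Assumption 2.2, to the truncated bracket widths $\min\{\Delta_jf,2m_j\}$, where $m_j\to\infty$ with $n$. Condition (b) is the second-moment half of this requirement, without the truncation. Any fixed regularity constant could be allowed in it, by enlarging $D_i$. Finally, Corollary 4.6 there is stated for a single distance $V$. If $V_n=V$, then (c) follows from the finiteness of the entropy.

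Under (a), we may and do replace $\ID_n$ by a constant $\ID>0$ with
\begin{equation}\label{eq_D}
 \frac1n\sum_{i=1}^nD_i^2\le\ID^2 .
\end{equation}
This enlarges $V_n$ by at most a constant factor and so affects no hypothesis. The function $\bar V$ is an increasing bijection of $[0,\infty)$. The assumptions concerning local stationarity are stated in Section \ref{sec_clt}.

\begin{thm}\label{thm_main}
Let Assumptions \ref{ass_comp}, \ref{ass_implicit} and \ref{ass_ls}--\ref{ass_weights} hold. Suppose that
\begin{gather}
 \sum_{k\ge1}\Delta(k)\log k<\infty,\label{eq_log}\\
 \lim_{\sigma\to0}\limsup_{n\to\infty}\int_0^\sigma\sqrt{\IH(x,\sF,V_n)}\,dx=0.\label{eq_entropy}
\end{gather}
Then $\G_n\dto\G$ in $\ell^\infty(\sF)$, where $\G$ is a tight centered Gaussian process. With $\Sigma_{fg}$ from Assumption \ref{ass_weights},
\[
 \Cov(\G(f),\G(g))=\lim_{n\to\infty}\Cov(\G_n(f),\G_n(g))=\Sigma_{fg}.
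\]
\end{thm}

In place of \eqref{eq_log} and \eqref{eq_entropy}, it is assumed in \cite{PR} that
\begin{equation}\label{eq_original}
 \beta(q_1q_2)\le C_\beta\,\beta(q_1)\beta(q_2),\qquad \sup_n\int_0^1\psi(x)\sqrt{\IH(x,\sF,V_n)}\,dx<\infty,
\end{equation}
where $\beta(q)=\sum_{k\ge q}\Delta(k)$ and $\psi(x)=\sqrt{\log(x^{-1}\vee1)}\log\log(x^{-1}\vee e)$. These conditions imply ours. Choose $q\ge2$ with $C_\beta\beta(q)\le\frac12$. Then $\beta(q^{l+1})\le\beta(q^l)/2$, so $\sum_l\beta(q^l)<\infty$, which gives \eqref{eq_log}. Condition \eqref{eq_entropy} follows because $\psi$ is nonincreasing and $\psi(0+)=\infty$.

\subsection{Application to empirical distribution functions}

Assumption \ref{ass_implicit} costs nothing in the main application of \cite{PR}. Let $\bar f_x(z)=\Ii\{z_0\le x\}$, $x\in\R$. The common weight is either $D_n=1$ or $D_n(u)=h^{-1/2}K((u-v)/h)$, with a bounded, compactly supported kernel $K$ and $nh\to\infty$. Then (a) is clear. Suppose that the conditional distribution functions of $X_i$ given $Z_{i-1}=z$ and given $Z_{i-1}=z'$ differ by at most $L_G|z_0-z_0'|$. The usual brackets have widths $|D_n(u)|\Ii_A(z_0)$ with intervals $A$, and for $s\le\frac12$,
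\[
 \big|\IP(X_i\in A\mid Z_{i-1}=z)^{1/2}-\IP(X_i\in A\mid Z_{i-1}=z')^{1/2}\big|\le(2L_G)^s|z_0-z_0'|^s .
\]
This gives (b). Condition (c) holds because the intervals in \cite[Corollaries 2.5 and 2.6]{PR} do not depend on $n$.

\subsection{Comparison with the original proof}

Tightness is derived in \cite{PR} by separate chaining arguments for the martingale part and the smooth part. Both use a truncation scheme from \cite{PRsmooth} with several families of remainder terms. The conditional means and the conditional variances each need a maximal inequality, proved by $m$-dependent approximation and dyadic blocking. The variances are then controlled by excluding a bad event at every level of the chain. This is where the two conditions \eqref{eq_original} arise. Finite-dimensional convergence is obtained by adapting the proof in \cite{PRsmooth}.

Three observations replace this machinery.
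\begin{itemize}
\item Upper brackets can be made to decrease along the chain. The links are then nonpositive, so a one-sided exponential inequality applies to them without truncation.
\item The conditional variances can stay in the exponent as a compensator. They then form one more regular array, and no event has to be excluded.
\item The maximal inequality for regular arrays also bounds its own variance term. Hence it needs no blocking and no $m$-dependent approximation.
\end{itemize}
For $X_i=\eps_i$ and unweighted functions of $z_0$ alone, all conditional moments are constant and we can take $\Delta=0$. Then \eqref{eq_entropy} is Ossiander's entropy condition, which \eqref{eq_original} does not recover (cf.\ \cite[Remark 4.7]{PR}).

Several ingredients are borrowed. Lemma \ref{lem_exp} is the classical exponential supermartingale bound, cf.\ \cite{Freedman}. Inequality \eqref{eq_weak} is a martingale inequality of Nemirovski type, cf.\ \cite{Pinelis}, and a term of the same form occurs in \cite[Theorem 4.1]{PRsmooth}. Bounding a variance term by the unknown supremum itself is familiar from the independent case, see e.g.\ \cite{VW11}. The level $\tau$ in the proof of Theorem \ref{thm_chain} is a predictable variant of the stopping level in adaptive truncation \cite{Oss,Pollard}. The dyadic martingale approximation behind Theorem \ref{thm_clt} follows ideas of \cite{MW,PU}.

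\subsection{Counterexamples to the printed statement}\label{sec_counter}

\begin{prop}\label{prop_counter}
Let $X_i=\eps_i$ be uniform on $[0,1]$. For each of the conditions (a), (b), (c) of Assumption \ref{ass_implicit}, there is a countable class which satisfies the other two conditions and all hypotheses of \cite[Theorem 2.3]{PR}, but not its conclusion.
\end{prop}

The main example is the one for (b), in which $\sup_f\G_n(f)\to\infty$ in probability. There, \cite[Assumption 2.2]{PR} even holds for all differences and truncations of members of $\sF$. So extending that assumption to these functions would not repair the statement.

\section{Convergence of the finite-dimensional distributions}\label{sec_clt}

The following are Assumptions 3.1--3.4 of \cite{PR}, reordered and without the parts which we do not use.

\begin{assum}\label{ass_ls}
There are stationary processes $\tilde X_i(u)=J(\eps_i,\eps_{i-1},\dots;u)$ and $\varsigma\in(0,1]$ such that, for $1\le i\le n$ and $u,u'\in[0,1]$,
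\[
 \|X_i-\tilde X_i(\tfrac in)\|_\nu\le C_Xn^{-\varsigma},\qquad\|\tilde X_i(u)-\tilde X_i(u')\|_\nu\le C_X|u-u'|^\varsigma .
\]
We write $\tilde Z_i(u)=(\tilde X_i(u),\tilde X_{i-1}(u),\dots)$.
\end{assum}

\begin{assum}\label{ass_env}
The functions $\bar f$ have an envelope $\bar F$ such that, for some $\bar p>1$, the norms $\|\bar F(Z_i,u)\|_{2\bar p}$ and $\|\bar F(\tilde Z_0(v),u)\|_{2\bar p}$ are uniformly bounded. Either the process is stationary, meaning $Z_i=\tilde Z_i(v)$ for all $v$, or each $f\in\sF$ satisfies
\begin{equation}\label{eq_cont}
 \sup_{c>0}\sup_{u,v}\;c^{-s}\,\E\sup_{|a|_{L,s}\le c}\big|\bar f(\tilde Z_0(v)+a,u)-\bar f(\tilde Z_0(v),u)\big|^2<\infty .
\end{equation}
\end{assum}

The meaning of stationarity and the uniformity in $c$ are those used in the proof of \cite[Lemma 6.6]{PR}.

\begin{assum}\label{ass_time}
Each $f\in\sF$ satisfies $|\bar f(z,u)-\bar f(z,u')|\le|u-u'|^\varsigma[\bar R(z,u)+\bar R(z,u')]$, where $\sup_{u,v}\|\bar R(\tilde Z_0(v),u)\|_2<\infty$.
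\end{assum}

\begin{assum}\label{ass_weights}
For each $f\in\sF$, the total variation of $D_{f,n}$ is $O(\max_i|D_{f,n}(i/n)|)$. With
\[
 \gamma_{fg}(u)=\sum_{j\in\Z}\Cov\big(\bar f(\tilde Z_0(u),u),\bar g(\tilde Z_j(u),u)\big),
\]
one of the following holds for all $f,g\in\sF$.
\begin{enumerate}
\item Global case: $\Sigma_{fg}=\lim_n\int_0^1D_{f,n}(u)D_{g,n}(u)\gamma_{fg}(u)\,du$ exists.
\item Local case: the weights are supported in $[v-h_n,v+h_n]$ for some $v\in[0,1]$ and $h_n\to0$, and $\Sigma_{fg}=\lim_n\gamma_{fg}(v)\int_0^1D_{f,n}(u)D_{g,n}(u)\,du$ exists.
\end{enumerate}
\end{assum}

The array $F_i=D_i\bar F(Z_i,i/n)$ dominates every $|f|$. Under Assumptions \ref{ass_implicit}(a) and \ref{ass_env}, the variables $\bar F(Z_i,i/n)^2$ are uniformly integrable and $\max_iD_i=o(\sqrt n)$. Together with \eqref{eq_D}, this gives the Lindeberg condition
\begin{equation}\label{eq_lind}
 \|F^2\Ii\{F>\eta\sqrt n\}\|_{1,n}\to0\qquad\text{for every }\eta>0 .
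\end{equation}

\begin{thm}\label{thm_clt}
Let Assumptions \ref{ass_comp}, \ref{ass_implicit}(a), \ref{ass_ls}--\ref{ass_weights} and \eqref{eq_log} hold. Then $\Cov(\G_n(f),\G_n(g))\to\Sigma_{fg}$ for all $f,g\in\sF$. The finite-dimensional distributions of $\G_n$ converge to the centered normal distributions with these covariances.
\end{thm}

\section{One-sided maximal inequalities and asymptotic tightness}\label{sec_max}

In this section, Assumption \ref{ass_comp} and \eqref{eq_D} are in force.

\subsection{Maximal inequalities for finite classes}

All exponential estimates come from the following lemma.

\begin{lem}\label{lem_exp}
Let $H,t>0$. Let $y$ range over at most $e^H$ square integrable arrays adapted to a filtration $(\sH_i)$, and write $(\mu_\sH y)_i=\E[y_i\mid\sH_{i-1}]$. Then
\[
 \E\max_yS_n\Big(y-\mu_\sH y-\frac{\mu_\sH[y^2]+y^2\Ii\{y>t\}}t\Big)\le\frac{tH}{\sqrt n}.
\]
\end{lem}

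For $\sigma,H>0$ and $\delta=\bar V^{-1}(\sigma)\le\sigma$, put $m=m(\sigma,H)=\delta^2\sigma^{-1}\sqrt{n/H}$. Then
\begin{equation}\label{eq_m}
 \frac{\sqrt n\,\delta^2}m=\sigma\sqrt H,\qquad \frac{mH}{\sqrt n}=\frac{\delta^2}\sigma\sqrt H\le\sigma\sqrt H .
\end{equation}

\begin{thm}\label{thm_finite}
Let $\sW$ be a set of at most $e^H$ arrays which are $1$-regular and satisfy $V_n(w)\le\sigma$ and $w\le m(\sigma,H)$. Then
\[
 \E\max_{w\in\sW}\G_n(w)\le10\,\sigma\sqrt H .
\]
\end{thm}

No lower bound on $w$ is required. In particular, the condition $w\le m(\sigma,H)$ is automatic for nonpositive arrays.

\subsection{Asymptotic tightness}

We abbreviate $\IH(x)=\IH(x,\sF,V_n)$.

\begin{thm}\label{thm_chain}
Let Assumption \ref{ass_implicit}(b) hold, and let $F$ be a square integrable array which dominates every $|f|$. Let $\sigma>0$ satisfy $\int_0^\sigma\sqrt{\IH(x)}\,dx<\infty$, and put $M=\frac12m\big(\sigma,1+\IH(\sigma)+\IH(\sigma/2)\big)$. Then there is a map $\pi:\sF\to\sF$ with at most $e^{\IH(\sigma)}$ values such that
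\[
 \E^*\sup_{f\in\sF}|\G_n(f-\pi f)|\le c\int_0^\sigma\sqrt{1+\IH(x)}\,dx+12\sqrt n\,\|(F-M)_+\|_{1,n},
\]
where $c$ is a universal constant.
\end{thm}

\begin{cor}\label{cor_equi}
Under Assumptions \ref{ass_implicit}(a),(b), \ref{ass_env} and \eqref{eq_entropy},
\[
 \lim_{\eta\to0}\limsup_{n\to\infty}\E^*\sup_{f,g\in\sF,\;V_n(f-g)\le\eta}|\G_n(f-g)|=0 .
\]
\end{cor}

\begin{rem}
The results of this section use only the summability of $\Delta$. The sequence need not be monotone, and \eqref{eq_log} is needed only in Theorem \ref{thm_clt}.
\end{rem}

\section{Conclusion}\label{sec_concl}

The theorem of \cite{PR} is false as printed and true once the three conditions used in its proof are stated. The essential one is that the compatibility condition on conditional second moments must apply to the brackets. In this form, the theorem follows from a single monotone chain and a martingale approximation, under an entropy condition without logarithmic loss.

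\section{Appendix}\label{sec_app}

\subsection{Proofs of Section \ref{sec_main}}

For an array $w$, let $(E_kw)_i=\E[w_i\mid\sA_{i-k}]$ and $P_k=E_k-E_{k+1}$. The entries of $P_kw$ are martingale differences for the filtration $(\sA_{i-k})_i$. If each $w_i$ is $\sA_{i-1}$-measurable and square integrable, then independence of the innovations gives
\begin{equation}\label{eq_proj}
 w-\E w=\sum_{k\ge1}P_kw\quad\text{in }L^2,\qquad (P_kw)_i=\E[w_i-w_i^{*(i-k)}\mid\sA_{i-k}].
\end{equation}

\begin{lem}\label{lem_dep}
Under Assumption \ref{ass_comp} and \eqref{eq_D}, every finite set $\sW$ of $1$-regular arrays satisfies
\begin{equation}\label{eq_dep}
 \Big\|\max_{w\in\sW}|w_i-w_i^{*(i-k)}|\Big\|_2\le D_i\Delta(k),\qquad 1\le i\le n,\ k\ge1 .
\end{equation}
Moreover, $\|\G_n(f-g)\|_2\le2V_n(f-g)$ for $f,g\in\sF$.
\end{lem}

\begin{proof}
The maximum is at most $D_i\,\rho_{i/n}(Z_{i-1},Z_{i-1}^{*(i-k)})$. By H\"older's inequality with exponents $2p/(p-1)$ and $2p$, its $L^2$-norm is at most $D_i\cdot d\sum_{j<k}L_j\delta^X_\nu(k-j-1)^s\cdot2C_R$. This proves \eqref{eq_dep}.

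For $h=f-g$, write $\G_n(h)=S_n(h-\mu h)+\sum_kS_n(P_k\mu h)$. By orthogonality, the first term has norm at most $\|h\|_{2,n}$. The $k$th term of the series has norm $\|P_k\mu h\|_{2,n}\le\min\{\|h\|_{2,n},2\ID\Delta(k)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We use \cite[Theorem 18.14]{Vaart}. Processes $\G_n$ with bounded paths converge in $\ell^\infty(\sF)$ to a tight limit if their finite-dimensional distributions converge and if, for each $\eta>0$, there is a finite partition $(\sF_a)$ of $\sF$ with
\[
 \limsup_n\IP^*\Big(\max_a\sup_{f,g\in\sF_a}|\G_n(f)-\G_n(g)|\ge\eta\Big)\le\eta .
\]
The paths are bounded because of the envelope, and the first condition is Theorem \ref{thm_clt}. The second follows from Corollary \ref{cor_equi}, Assumption \ref{ass_implicit}(c) and Markov's inequality.
\end{proof}

\subsection{Proofs of Section \ref{sec_max}}

\begin{proof}[Proof of Lemma \ref{lem_exp}]
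For all real $x$ we have $\exp(x-x^2\Ii\{x>1\})\le1+x+x^2$. Put $x=y_i/t$, condition on $\sH_{i-1}$ and use $1+a\le e^a$. If $A_y$ denotes the variable under the maximum, iterating over $i$ gives $\E\exp(\sqrt nA_y/t)\le1$. By Jensen's inequality, $\exp(\sqrt n\,\E\max_yA_y/t)\le\sum_y\E\exp(\sqrt nA_y/t)\le e^H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_finite}]
Let $\delta$ and $m$ be as in \eqref{eq_m}. Since $0\le w\vee(-m)-w\le w^2/m$, we have
\[
 \G_n(w)\le\G_n(w\vee(-m))+\sigma\sqrt H .
\]
Call a set of at most $e^H$ arrays \emph{admissible} if it satisfies \eqref{eq_dep} and its members have $\sA_{i-1}$-measurable entries $w_i$, $|w|\le m$ and $\|w\|_{2,n}\le\delta$. Let $\Phi\le2m\sqrt n$ be the supremum of $\E\max_w\G_n(w)$ over all admissible sets. By Lemma \ref{lem_dep}, it suffices to show $\Phi\le9\sigma\sqrt H$.

Let $\Lambda=\{k\ge1:\ID\Delta(k)>\delta\}$ and $q=1+|\Lambda|$, so that $\sigma=q\delta+\ID\sum_{k\notin\Lambda}\Delta(k)$. For $w$ in an admissible set, put $\tilde w=q^{-1}\sum_{k\in\Lambda}E_{k+1}[w^2/(2m)]$. By \eqref{eq_proj},
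\begin{equation}\label{eq_self}
 \G_n(w)=\sum_{k\notin\Lambda}S_n(P_kw)+\sum_{k\in\Lambda}S_n\Big(P_kw-\frac{E_{k+1}[w^2]}{4qm}\Big)+\frac12\G_n(\tilde w)+\frac12\E S_n(\tilde w).
\end{equation}
We apply Lemma \ref{lem_exp} with $\sH_i=\sA_{i-k}$. For $k\notin\Lambda$, take $y=P_kw$. By \eqref{eq_proj} and \eqref{eq_dep}, $\|\max_w|y_i|\|_2\le D_i\Delta(k)$, so
\begin{equation}\label{eq_weak}
 \E\max_wS_n(P_kw)\le\inf_{t>0}\Big(\frac{tH}{\sqrt n}+\frac{2\sqrt n\,\ID^2\Delta(k)^2}t\Big)\le3\,\ID\Delta(k)\sqrt H .
\end{equation}
For $k\in\Lambda$, take $y=E_kw$ and $t=4qm$. Then $y\le t$ and $\mu_\sH[y^2]\le E_{k+1}[w^2]$. Hence the second sum in \eqref{eq_self} has expected maximum at most
\[
 4q^2mH/\sqrt n=4(q\delta)^2\sigma^{-1}\sqrt H\le4q\delta\sqrt H .
\]

The arrays $\tilde w$ again form an admissible set. Indeed, $x\mapsto x^2/(2m)$ is a contraction of $[-m,m]$ which fixes $0$, and conditioning and averaging preserve all three bounds. For \eqref{eq_dep}, note that $\E[W\mid\sA_j]-\E[W\mid\sA_j]^{*(l)}$ equals $\E[W-W^{*(l)}\mid\sA_j,\eps_l^*]$ for $l\le j$ and vanishes for $l>j$. Finally, $\E S_n(\tilde w)\le\sigma\sqrt H/2$ by \eqref{eq_m}. Thus \eqref{eq_self} gives
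\[
 \Phi\le4\sigma\sqrt H+\tfrac12\Phi+\tfrac14\sigma\sqrt H,
\]
and so $\Phi\le9\sigma\sqrt H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_chain}]
Put
\[
 \sigma_j=2^{-j}\sigma,\qquad\delta_j=\bar V^{-1}(\sigma_j),\qquad H_j=1+\sum_{k=0}^{j+1}\IH(\sigma_k),\qquad m_j=m(\sigma_j,H_j),
\]
so that $m_0=2M$. Choose $r\ge1$ with $\sqrt n\,\delta_r\le\sigma$. Let $\varphi$ be the projection of $\R$ onto $[-M,M]$, and let $F_M=(F-M)_+$. For $g\in\sF$ we have $|g-\varphi(g)|\le F_M$. Since $\varphi(\mu g)$ lies between $\mu g$ and $\mu\varphi(g)$, any two of these three arrays differ by at most $\mu F_M$.

\emph{Step 1: The chain.} For $j=0,\dots,r$, assign to each $f$ a bracket $[f_j^-,f_j^+]\ni f$ from a minimal $\sigma_j$-cover. The \emph{$j$-cell} of $f$ is the set of functions which are assigned the same brackets at levels $0,\dots,j$. There are at most $e^{H_j}$ different $(j+1)$-cells. Let $\sF'$ contain one element of each $r$-cell, and let $f'$ be the one in the $r$-cell of $f$. In each $0$-cell fix an element of $\sF'$, and let $\pi$ map the cell to it. Define
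\[
 T_j=m_0\wedge\min_{k\le j}\big(\mu[(f_k^+-f_k^-)^2]\big)^{1/2},\qquad U_0=\varphi(\pi f),\qquad W_0=\varphi(\mu\pi f),
\]
and, for $1\le j\le r$,
\[
 U_j=\varphi\Big(\min_{k\le j}f_k^+\Big),\qquad W_j=\max\{\varphi(\mu g):g\in\sF'\text{ in the $j$-cell of }f\}.
\]
These arrays depend on $f$ only through its $j$-cell, and $W_r=\varphi(\mu f')$. Both $T_j$ and $W_j$ are $1$-regular, $T_{j+1}\le T_j$, and $\|T_j\|_{2,n}\le\delta_j$. Moreover,
\begin{equation}\label{eq_links}
 U_{j+1}-U_j\le m_j,\qquad W_{j+1}-W_j\le m_j .
\end{equation}
For $j=0$ this is due to $\varphi$, and for $j\ge1$ both differences are nonpositive.

For every $k\le j$, the arrays $U_j$, $U_{j+1}$ and $\varphi(f')$ lie between $\varphi(f_k^-)$ and $\varphi(f_k^+)$. Likewise, $W_j$ and $W_{j+1}$ are maxima of arrays $\varphi(\mu g)$ with $g\in[f_k^-,f_k^+]$. By the conditional Cauchy--Schwarz inequality,
\begin{equation}\label{eq_T}
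 \mu[(U_{j+1}-U_j)^2]\le T_j^2,\qquad|W_{j+1}-W_j|\le T_j,\qquad\mu U_j\le\mu\varphi(f')+T_j,
\end{equation}
where the last bound also holds for $j=r$. Only finitely many arrays occur, so the exceptional null sets do not depend on $f$.

\emph{Step 2: A pointwise bound.} Entrywise, let $\tau$ be the first $j<r$ with $T_j>m_j$, and $\tau=r$ if there is none. Then $\tau\ge1$, the entry $\tau_i$ is $\sigma(Z_{i-1})$-measurable, and $\Ii\{j<\tau\}$ depends only on the $j$-cell. For $j<r$, put
\[
 y_j=(U_{j+1}-U_j)\Ii\{j<\tau\},\qquad\zeta_j=y_j-\mu y_j-\mu[y_j^2]/m_j .
\]
We have $f-\pi f\le U_\tau-U_0+2F_M$ everywhere. Since $\tau$ is predictable, \eqref{eq_T} gives
\begin{align*}
 U_\tau-U_0&=\sum_{j<r}\zeta_j+\mu[U_\tau-U_0]+\sum_{j<r}\frac{\mu[y_j^2]}{m_j}\\
 &\le\sum_{j<r}\zeta_j+W_r-W_0+2\mu F_M+T_\tau+\sum_{j<\tau}\frac{T_j^2}{m_j}.
\end{align*}
To remove $\tau$ from the last two terms, let
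\[
 \Gamma_0=\frac{T_0^2}{m_0},\qquad\Gamma_j=\min\Big\{\frac{T_j^2}{m_j},\,T_j,\,m_{j-1}\Big\}\quad(0<j<r),\qquad\Gamma_r=T_r\wedge m_{r-1}.
\]
For $1\le j\le\tau$ we have $T_j\le T_{j-1}\le m_{j-1}$. Hence $\Gamma_j=T_j^2/m_j$ for $j<\tau$, and $\Gamma_\tau=T_\tau$. As all $\Gamma_j$ are nonnegative,
\[
 f-\pi f\le\sum_{j<r}\zeta_j+W_r-W_0+\sum_{j\le r}\Gamma_j+2F_M+2\mu F_M .
\]
Also $\E S_n(W_r-W_0)\le\E S_n(f-\pi f)+\sigma+2\E S_n(F_M)$, because $\sqrt n\|f-f'\|_{2,n}\le\sigma$. Therefore
\begin{equation}\label{eq_chain}
\begin{split}
 \G_n(f-\pi f)\le{}&\sum_{j<r}\big[S_n(\zeta_j)+\G_n(W_{j+1}-W_j)\big]+\sum_{j\le r}\big[\G_n(\Gamma_j)+\E S_n(\Gamma_j)\big]\\
 &+\sigma+2S_n(F_M+\mu F_M)+2\E S_n(F_M).
\end{split}
\end{equation}

\emph{Step 3: Expectations.} Fix $j<r$. Each of $y_j$, $W_{j+1}-W_j$ and $\Gamma_{j+1}$ ranges over at most $e^{H_j}$ arrays. Lemma \ref{lem_exp} with $\sH_i=\sigma(Z_i)$ and $t=m_j$, together with \eqref{eq_links} and \eqref{eq_m}, gives $\E\max_fS_n(\zeta_j)\le\sigma_j\sqrt{H_j}$.

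The arrays $W_{j+1}-W_j$ and $\Gamma_{j+1}$ are $2$-regular, the latter as a $2$-Lipschitz function of $T_{j+1}$. They are bounded above by $m_j$ and in absolute value by $T_j$. For $j=0$ the same is true of $\Gamma_0$. By Theorem \ref{thm_finite}, applied to their halves, each contributes at most $20\sigma_j\sqrt{H_j}$.

Finally, $\E S_n(\Gamma_j)\le\sqrt n\delta_j^2/m_j=\sigma_j\sqrt{H_j}$ and $\E S_n(\Gamma_r)\le\sigma$. So \eqref{eq_chain} yields
\[
 \E^*\sup_f\G_n(f-\pi f)\le64\sum_{j\ge0}\sigma_j\sqrt{H_j}+6\sqrt n\|F_M\|_{1,n}.
\]
Here
\[
 \sum_j\sigma_j\sqrt{H_j}\le2\sigma+4\sum_k\sigma_k\sqrt{\IH(\sigma_k)}\le2\sigma+8\int_0^\sigma\sqrt{\IH(x)}\,dx.
\]
The same argument applies to $-\sF$, with the same cells and representatives. Adding the two bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_equi}]
Fix a small $\sigma>0$. By \eqref{eq_entropy} and the monotonicity of $\IH$, there is a constant $N$ with $\IH(\sigma)\le\IH(\sigma/2)\le\log N$ for all large $n$. Thus $M/\sqrt n$ is bounded away from zero. Since $(F-M)_+\le F^2\Ii\{F>M\}/M$, the last term in Theorem \ref{thm_chain} tends to zero by \eqref{eq_lind}.

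Group the pairs $(f,g)$ with $V_n(f-g)\le\eta$ according to the value of $(\pi f,\pi g)$. Select one pair from each of the at most $N^2$ groups. By Lemma \ref{lem_dep}, the maximum of $|\G_n(f-g)|$ over the selected pairs has expectation at most $2N\eta$. Hence
\[
 \E^*\sup_{V_n(f-g)\le\eta}|\G_n(f-g)|\le4\,\E^*\sup_f|\G_n(f-\pi f)|+2N\eta .
\]
Let $n\to\infty$, then $\eta\to0$, and then $\sigma\to0$.
\end{proof}

\subsection{Proofs of Section \ref{sec_clt}}

We work under the assumptions of Theorem \ref{thm_clt}. Let $\xi_i^f$ and $\tilde\xi_i^f(u)$ be the centered versions of $\bar f(Z_i,i/n)$ and $\bar f(\tilde Z_i(u),u)$. A \emph{$b$-grid} is a partition of $\Z$ into intervals $I$ of length $b$. Sums over $i\in I$ are always restricted to $1\le i\le n$. Put
\[
 B_I(f)=\frac1{\sqrt n}\sum_{i\in I}D_{f,n}(\tfrac in)\,\xi_i^f,\qquad\gamma_{fg}^{(b)}(u)=\frac1b\sum_{j,k=1}^b\E\big[\tilde\xi_j^f(u)\tilde\xi_k^g(u)\big].
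\]
By Assumptions \ref{ass_implicit}(a) and \ref{ass_weights}, each $D_{f,n}$ has supremum norm and total variation $o(\sqrt n)$. Together with \eqref{eq_D}, this also gives $\int_0^1|D_{f,n}D_{g,n}|\,du=O(1)$.

\begin{lem}\label{lem_local}
Let $f,g\in\sF$.
\begin{enumerate}
\item[(i)] The map $u\mapsto\tilde\xi_0^f(u)$ is continuous in $L^2$, and $\|\xi_i^f-\tilde\xi_i^f(i/n)\|_2\to0$ as $i\to\infty$, uniformly in $n\ge i$.
\item[(ii)] For fixed $b$ and any sequence of $b$-grids,
\[
 \sum_IB_I(f)B_I(g)-\int_0^1D_{f,n}D_{g,n}\gamma_{fg}^{(b)}\,du\to0\quad\text{in }L^1 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) By Assumptions \ref{ass_comp} and \ref{ass_ls}, $\E|X_{i-j}-\tilde X_{i-j}(i/n)|_\infty^s$ is uniformly bounded, and it is $O(((j+1)/n)^{\varsigma s})$ for $j<i$. As $L$ is summable, $\E|Z_i-\tilde Z_i(i/n)|_{L,s}^s\to0$. By \eqref{eq_cont}, or trivially in the stationary case, $\bar f(Z_i,i/n)-\bar f(\tilde Z_i(i/n),i/n)\to0$ in probability. The bounded moments of order $2\bar p$ turn this into convergence in $L^2$. The same argument gives $\|\bar f(\tilde Z_0(u'),u)-\bar f(\tilde Z_0(u),u)\|_2\to0$ as $u'\to u$. With Assumption \ref{ass_time}, continuity follows.

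(ii) The sum splits into the $b^2$ sums
\[
 \frac1n\sum_iD_{f,n}(\tfrac{i+j}n)D_{g,n}(\tfrac{i+k}n)\,\xi_{i+j}^f\xi_{i+k}^g,\qquad1\le j,k\le b,
\]
where $i$ runs through one residue class modulo $b$. The deterministic coefficients, including the factor $1/n$, tend to zero uniformly and have bounded absolute sum. So any fixed number of terms is negligible, and by (i) we may replace the random factor by $\tilde\xi_{i+j}^f(i/n)\tilde\xi_{i+k}^g(i/n)$.

The set $\{\tilde\xi_j^f(u)\tilde\xi_k^g(u):u\in[0,1]\}$ is compact in $L^1$. It can therefore be approximated, uniformly in $L^1$, by finitely many bounded functions of finitely many innovations. For these, the variance of the weighted sum tends to zero. Hence we may replace the random factor by its mean.

What remains is a Riemann sum of mesh $b/n$. By the bounds on the weights noted above and the uniform continuity of the mean in $u$, it differs by $o(1)$ from $b^{-1}\int_0^1D_{f,n}D_{g,n}\,\E[\tilde\xi_j^f(u)\tilde\xi_k^g(u)]\,du$.
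\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_clt}]
Let $\theta_l=\sum_k\Delta(k)\min\{1,k2^{-l}\}^{1/2}$. By \eqref{eq_log}, $\sum_{l\ge0}\theta_l<\infty$. Fix a finite combination $h=\sum_ac_af_a$ with $f_a\in\sF$ and $\sum_a|c_a|\le1$, so that $\mu h$ is $1$-regular. Put $B_I=\sum_ac_aB_I(f_a)$ and $Q_I=\E[B_I\mid Z_{\min I-1}]$, with $Q_I=0$ if $I$ misses $\{1,\dots,n\}$.

\emph{Step 1: Martingale approximation.} By the tower property and \eqref{eq_proj}, $Q_I$ is the conditional expectation, given $Z_{\min I-1}$, of
\[
 \frac1{\sqrt n}\sum_{k\ge1}\sum_{i\in I}(P_k\mu h)_i\,\Ii\{i-\min I<k\}.
\]
Minkowski's inequality, orthogonality and \eqref{eq_dep} give, for any grid,
\begin{equation}\label{eq_Q}
 \Big(\sum_I\|Q_I\|_2^2\Big)^{1/2}\le\sum_{k\ge1}\Delta(k)\Big(\frac1n\sum_I\sum_{i\in I}D_i^2\,\Ii\{i-\min I<k\}\Big)^{1/2}.
\end{equation}
Fix $l_0$, and choose $l_1\ge l_0$ with $2^{l_1}\ge n$. For a shift $t\in\{1,\dots,2^{l_1}\}$, consider the nested grids $\sI_l=\{t+(j2^l,(j+1)2^l]:j\in\Z\}$, $l_0\le l\le l_1$. Let $q_l$ be the left side of \eqref{eq_Q} for $\sI_l$. For each $i$, the indicator in \eqref{eq_Q} has average $\min\{1,k2^{-l}\}$ over $t$. By Jensen's inequality, the average of $q_l$ is at most $\ID\theta_l$. So we can fix $t$ with $\sum_{l=l_0}^{l_1}q_l\le\ID\sum_{l\ge l_0}\theta_l$.

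Let $Q^{(l)}=\sum_{I\in\sI_l}Q_I$. If $I$ and $I'$ are the left and right halves of an interval of $\sI_{l+1}$, then
\[
 Q_I+Q_{I'}-Q_{I\cup I'}=Q_{I'}-\E[Q_{I'}\mid Z_{\min I-1}].
\]
These are martingale differences, so $\|Q^{(l)}-Q^{(l+1)}\|_2\le q_l$. At most two intervals of $\sI_{l_1}$ meet $\{1,\dots,n\}$, so $\|Q^{(l_1)}\|_2\le2q_{l_1}$. Consequently,
\begin{equation}\label{eq_approx}
 q_{l_0}+\|Q^{(l_0)}\|_2\le3\,\ID\sum_{l\ge l_0}\theta_l .
\end{equation}

\emph{Step 2: The variance.} Let $f,g\in\sF$, and let $I,I'\subset\{1,\dots,n\}$ be consecutive intervals of length $b=2^l$. The proofs of Lemma \ref{lem_dep} and \eqref{eq_Q}, with all weights equal to one, give
\[
 \Big\|\sum_{i\in I}\xi_i^f\Big\|_2\le C\sqrt b,\qquad\Big\|\E\Big[\sum_{i\in I'}\xi_i^g\,\Big|\,Z_{\max I}\Big]\Big\|_2\le\sqrt b\,\theta_l,
\]
where $C=\sup_{n,i,u}\|\bar F(Z_i,u)\|_2+\sum_k\Delta(k)$. So the covariance of the two block sums is at most $Cb\theta_l$ in absolute value. Let $\min I\to\infty$ with $\min I/n\to u$. By Lemma \ref{lem_local}(i), the same bound holds for the block sums of $\tilde\xi^f(u)$ and $\tilde\xi^g(u)$. Using it also with $f$ and $g$ interchanged, we get
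\[
 \sup_u|\gamma_{fg}^{(2b)}(u)-\gamma_{fg}^{(b)}(u)|\le C\theta_l .
\]
Thus $\gamma_{fg}^{(2^l)}$ converges uniformly to a continuous function. The $\gamma_{fg}^{(b)}$ are the Ces\`aro means of the series $\gamma_{fg}$, so the limit equals $\gamma_{fg}$ wherever that series converges. In both cases of Assumption \ref{ass_weights}, it follows that
\begin{equation}\label{eq_var}
 \lim_{l\to\infty}\limsup_{n\to\infty}\Big|\int_0^1D_{f,n}D_{g,n}\gamma_{fg}^{(2^l)}\,du-\Sigma_{fg}\Big|=0 .
\end{equation}

\emph{Step 3: The limit.} Let $\Sigma_h=\sum_{a,a'}c_ac_{a'}\Sigma_{f_af_{a'}}$, and let $I$ range over $\sI_{l_0}$. By \eqref{eq_lind}, $n^{-1}\E\max_iF_i^2\to0$, so $\E\max_IB_I^2\to0$ for fixed $l_0$. Let $l_0=l_0(n)\to\infty$ so slowly that this remains true and that $\sum_IB_I^2\to\Sigma_h$ in $L^1$. This is possible by Lemma \ref{lem_local}(ii) and \eqref{eq_var}. By \eqref{eq_approx}, the martingale differences $d_I=B_I-Q_I$ satisfy
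\[
 \Big\|\G_n(h)-\sum_Id_I\Big\|_2\to0,\qquad\E\max_Id_I^2\to0,\qquad\sum_Id_I^2\to\Sigma_h\quad\text{in }L^1 .
\]
In particular, $\Var\,\G_n(h)\to\Sigma_h$. The martingale central limit theorem \cite[Theorem 2.3]{McLeish} states that the sums of a martingale difference array with the last two properties converge in distribution to $N(0,\Sigma_h)$; the case $\Sigma_h=0$ is immediate. Polarization and the Cram\'er--Wold device complete the proof.
\end{proof}

\subsection{Details of Section \ref{sec_counter}}

\begin{proof}[Proof of Proposition \ref{prop_counter}]
We define functions for coordinates in $[0,1]$ and extend them by projecting each coordinate onto $[0,1]$. In all three examples, $|\bar f|\le1$, and $\bar f$ depends on finitely many coordinates and not on $u$. For each $f$, we have $D_{f,n}=1$ for all but at most one $n$. So Assumptions 3.1--3.4 of \cite{PR} hold trivially. It remains to check Assumption 2.2 there and \eqref{eq_original}.

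\emph{Condition (b).} For $k\ge10$ let $Y_k(z)=(\max_{1\le j\le k^2}z_j)^{k^2}$, so that $Y_k(Z_i)$ is uniform on $[0,1]$. Let $\sF$ consist of the unweighted functions
\[
 f_{k,a,A}(z)=k^{-1/4}\big(1-|2^kY_k(z)-a|\big)_+\,\Ii_A(z_0),
\]
where $a\in\{0,\dots,2^k\}$ and $A$ is a union of at most $k$ dyadic intervals of length $2^{-k^2}$. Take $s=1$ and $L_j=(j+1)^{-3}$. For two pasts $z,z'$,
\[
 \Big(\int_0^1|f_{k,a,A}(x,z)-f_{k,a,A}(x,z')|^2dx\Big)^{1/2}\le2^kk^8\big(k2^{-k^2}\big)^{1/2}|z-z'|_{L,1}\le|z-z'|_{L,1}.
\]
Hence \cite[Assumption 2.2]{PR} holds with $R=1$, $p=\infty$, $\ID_n=1$ and $\Delta(j)=2j^{-3}$, also for differences and truncations. Since $\beta(q)\asymp q^{-2}$, submultiplicativity holds. Moreover, $\bar V(\delta)=O(\delta^{2/3})$ as $\delta\to0$.

Let $\delta<\frac12$. The functions with $k\ge\delta^{-4}$ lie in the single bracket $[0,\delta]$. For each $k<\delta^{-4}$ with $2^{-k}\le\delta^2$, they are covered by $O(\delta^{-2})$ brackets $[0,\Ii\{Y_k\in I\}]$, with intervals $I$ of length $3\delta^2$. For the remaining $k$ there are $\exp(O(\log^3(1/\delta)))$ functions in total. So the entropy for $\|\cdot\|_{2,n}$, and hence for $V_n$, is $O(\log^3(2/x))$, and \eqref{eq_original} holds. Conditions (a) and (c) hold because the weights equal one and $V_n$ does not depend on $n$.

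Now take $k=n$. With probability at least $1-2/n$, the largest of $X_{1-n^2},\dots,X_{n-1}$ has its index in $[n-n^2,0]$. On this event, $Y_n(Z_1)=\dots=Y_n(Z_n)$. Choose $a$ nearest to $2^nY_n(Z_1)$ and $A\supset\{X_1,\dots,X_n\}$. Then
\[
 \G_n(f_{n,a,A})\ge\tfrac12n^{1/4}-n^{3/2}2^{-n^2}.
\]
So $\sup_f\G_n(f)\to\infty$ in probability.

In the other two examples only $z_0$ occurs. We can take $L=0$ and $\Delta=0$, and (b) is automatic.

\emph{Condition (a).} For $1\le a\le k$ let
\[
 f_{k,a}(z,u)=\big(1+\sqrt n\,\Ii\{k=n,\ u\le\tfrac1n\}\big)\,\Ii\{\tfrac{a-1}k<z_0\le\tfrac ak\},
\]
and take $\ID_n=2$. There are $O(\delta^{-4})$ functions with $k<\delta^{-2}$. The others are covered by $O(\delta^{-2})$ brackets $[0,(1+\sqrt n\,\Ii\{u\le1/n\})\Ii_I(z_0)]$ of size at most $3\delta$, with intervals $I$ of length $2\delta^2$ which do not depend on $n$. So \eqref{eq_original} and (c) hold. Choosing the interval which contains $X_1$ gives $\max_a\G_n(f_{n,a})\ge1-n^{-1}-n^{-1/2}$. A weak limit would therefore satisfy $\sup_{k\ge k_0}\max_a\G(f_{k,a})\ge1$ almost surely for every $k_0$. But $\G(f_{k,a})$ would be centered normal with variance at most $1/k$. Then $\max_a|\G(f_{k,a})|\to0$ almost surely by the Borel--Cantelli lemma, a contradiction.

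\emph{Condition (c).} Let $f_k(z)=(1+\Ii\{k=n\})(z_0-\frac12)$, $k\in\N$, and $\ID_n=2$. Condition (a) holds, and for each $n$ two brackets of width zero cover the class. A weak limit would be constant in $k$. However, $\sup_{k,l}|\G_n(f_k)-\G_n(f_l)|\dto|N(0,\frac1{12})|$.
\end{proof}

\end{document}
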